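# Kernel Polytopes Defined by Stability and Domination Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi(G)$ be the system of bound, pairwise stability, and domination inequalities for the kernels of a digraph $G$. Chen, Chen and Zang characterized the digraphs for which this system defines an integral polytope, or is totally dual integral (TDI), on *every induced subgraph*, and asked how hard these properties are to recognize for $G$ alone. In this paper we remove the hereditary hypothesis. For an arbitrary digraph $G$, we show that $\pi(G)$ defines an integral polytope iff it is TDI iff its polytope has the integer decomposition property iff $G$ satisfies an explicit separation condition. The condition can be tested in $O(n(n+m))$ time on a digraph with $n$ vertices and $m$ arcs, which answers their question. We deduce their theorem from ours, and show that their hereditary class can be recognized within the same time bound.

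**MSC 2020 subject classification.** 90C10, 90C27, 90C57, 05C20.

**Key words.** Digraph, kernel, polytope, total dual integrality, recognition algorithm.

## 1 Introduction

All digraphs in this paper are finite and have no loops or parallel arcs; two opposite arcs are allowed. Paths and cycles are directed, while the words *connected*, *component*, and *bipartite* refer to the underlying graph. A *kernel* of a digraph $G=(V,A)$ is a set $U$ of pairwise nonadjacent vertices such that every vertex outside $U$ has an out-neighbor in $U$. Kernels go back to von Neumann and Morgenstern [16], and Richardson [13] proved that every digraph without odd cycles has one. Finding a kernel of minimum weight, however, is NP-hard even in bipartite digraphs [4]. It is therefore of interest to know exactly when the natural linear relaxation solves this problem.

Write $N^+(v)$ and $N^-(v)$ for the sets of out-neighbors and in-neighbors of $v$, and put $N^+[v]=N^+(v)\cup\{v\}$. For $U\subseteq V$, put $x(U)=\sum_{u\in U}x(u)$, and let $\chi_U$ be the incidence vector of $U$. The system $\pi(G)$ consists of the *bound*, *stability*, and *domination* inequalities

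$$0\le x(v)\le 1\qquad \forall\, v\in V, \tag{1.1}$$

$$x(u)+x(v)\le 1\qquad \forall\,(u,v)\in A, \tag{1.2}$$

$$x(N^+[v])\ge 1\qquad \forall\, v\in V. \tag{1.3}$$

Its solution set is denoted by $FK(G)$. The integral points of $FK(G)$ are the incidence vectors of kernels, and their convex hull is the *kernel polytope* $K(G)$.

A system $Mx\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{w^Tx: Mx\ge b\}$ has an integral optimal solution whenever $w$ is integral and the minimum is finite. By a theorem of Edmonds and Giles [10], a TDI system with integral $b$ defines an integral polyhedron. A polytope $P$ has the *integer decomposition property* if, for every positive integer $k$, each integral vector in $kP$ is a sum of $k$ integral vectors in $P$.

Chen, Chen and Zang [4] call $G$ *kernel ideal* if $K(H)=FK(H)$ for all induced subgraphs $H$ of $G$, and *kernel Mengerian* if $\pi(H)$ is TDI for all such $H$. Their main theorem is the following; gears and rings are defined in Section 4.

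**Theorem 1.1.** [4] *A digraph is kernel ideal iff it is kernel Mengerian iff none of its subgraphs is an odd cycle, a gear, or a ring.*

To optimize over the kernels of $G$, one needs integrality only for $G$ itself. This weaker property is not inherited by induced subgraphs, so it has no description by forbidden subgraphs. The following question is Problem 1.3 of [4], where it is suggested that it may be intractable.

**Problem 1.1.** [4] *Determine the complexity of deciding, for a given digraph $G$, whether $K(G)=FK(G)$, and whether $\pi(G)$ is TDI.*

Related work has mostly concerned the system $\sigma(G)$, in which (1.2) is replaced by $x(Q)\le1$ for all cliques $Q$. For stable marriages, Rothblum [14] proved integrality, Király and Pap [12] total dual integrality, and Barbato and Lancini [1] box-total dual integrality. Chen, Ding, Hu and Zang [5] characterized integrality and total dual integrality of Rothblum's system on nonbipartite graphs. Recently Xiao [17] obtained the analogue of Theorem 1.1 for $\sigma$ on clique-acyclic orientations of line multigraphs, and proved that the corresponding hereditary properties are coNP-complete to recognize.

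A second line of work comes from binary polynomial optimization, since $\pi(G)$ is the standard linearization of the equations $x(v)=\prod_{u\in N^+(v)}(1-x(u))$. Del Pia and Khajavirad [7] and Buchheim, Crama and Rodríguez-Heck [3] showed that the standard linearization of a family of monomials is integral iff the associated hypergraph is Berge-acyclic. Hojny, Pfetsch and Walter [11] (see also [8]) showed that the linearization of an acyclic network of nested products is integral iff it is TDI iff the underlying graph of the network is a forest. In terms of kernels, these networks are the digraphs obtained from an acyclic digraph by subdividing every arc once and attaching a cycle of length two at every sink. In a general digraph the equations depend on one another cyclically, and integrality does not force a forest-like structure.

We need a few terms to state our solution of Problem 1.1. Starting from $G$, repeatedly delete a sink together with all its in-neighbors, until no sink is left. The remaining sink-free digraph, possibly null, is the *core* of $G$. It does not depend on the choices made (see Section 5).

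Now let $G$ be sink-free and bipartite, with a fixed proper 2-coloring. A *fork* is a vertex of out-degree at least two. The *basin* $B(v)$ of a fork $v$ is the set of all vertices from which $v$ can be reached by a path whose forks all have the color of $v$. In particular, $v\in B(v)$. We call $v$ *essential* if $N^+(v)\cap B(v)=\emptyset$; equivalently, if every cycle through $v$ contains a fork of the other color. These notions do not depend on the coloring.

A digraph $G$ is called *separated* if

- $G$ is sink-free and bipartite; and
- for each essential fork $v$, the out-neighbors of $v$ lie in pairwise distinct components of $G\backslash B(v)$.

The null digraph is separated. Our main result is the following.

**Theorem 1.2.** *For every digraph $G$, the following statements are equivalent:*

*(i) the core of $G$ is separated;*

*(ii) $K(G)=FK(G)$;*

*(iii) $\pi(G)$ is TDI; and*

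*(iv) $FK(G)$ has the integer decomposition property.*

*If they fail, then $FK(G)\backslash K(G)$ contains a vector whose coordinates are multiples of $1/4$.*

Thus the digraphs with a separated core are exactly those for which, for every $w\in\mathbb Z^V$, the minimum weight of a kernel equals the maximum of $z(V)-y(A)-r(V)$ over all nonnegative integral vectors $y,z,r$ satisfying

$$z(v)+z(N^-(v))-\sum_{e\ni v}y(e)-r(v)\le w(v)\qquad\forall\,v\in V.$$

On these digraphs, linear programming finds a kernel of minimum weight in polynomial time.

This class is much larger than that of Theorem 1.1, even among sink-free digraphs. For example, take any bipartite digraph and attach a new cycle of length two at each vertex. The result has no essential fork, so it is separated. Hence every bipartite digraph is an induced subgraph of a separated one.

Theorem 1.2 also yields a sharper form of Theorem 1.1. The *trunk* of a digraph is the subgraph induced by all vertices from which a cycle can be reached; it is the largest sink-free subgraph. For a vertex $v$ of $G$, let $R(v)$ be the set of vertices that can be reached in $G\backslash v$ from at least two out-neighbors of $v$, where paths of length zero are allowed. Consider the following conditions:

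**(a)** $G$ has no odd cycle.

**(b)** No vertex $v$ has two out-neighbors in the same component of the trunk of $G\backslash v$.

**(c)** If $t\in R(s)$ and $s\in R(t)$, then every $s$-$t$ path has even length.

**Theorem 1.3.** *For every digraph $G$, the following statements are equivalent:*

*(i) no subgraph of $G$ is an odd cycle, a gear, or a ring;*

*(ii) $G$ satisfies (a), (b), and (c);*

*(iii) $G$ is kernel ideal; and*

*(iv) for every subgraph $H$ of $G$, the system $\pi(H)$ is TDI and $FK(H)$ has the integer decomposition property.*

Here statement (ii) and the integer decomposition property are the additions to Theorem 1.1, which our proof does not use. The next theorem answers Problem 1.1.

**Theorem 1.4.** *Given a digraph $G$ with $n$ vertices and $m$ arcs, one can decide in $O(n(n+m))$ time whether $K(G)=FK(G)$, whether $\pi(G)$ is TDI, and whether $G$ is kernel ideal (equivalently, kernel Mengerian).*

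The clique system behaves differently, as follows readily from known results on set covering.

**Theorem 1.5.** *It is coNP-hard to decide whether $\sigma(G)$ defines an integral polytope. Moreover, there is a digraph $G$ for which $\sigma(G)$ defines an integral polytope but is not TDI.*

Total dual integrality also cannot be replaced by box-total dual integrality in Theorem 1.2 or Theorem 1.3; see the example at the end of Section 6. We leave the following two problems open.

**Problem 1.2.** *For which digraphs $G$ is $\pi(G)$ box-TDI?*

**Problem 1.3.** *If $\sigma(H)$ defines an integral polytope for all induced subgraphs $H$ of a digraph $G$, must $\sigma(G)$ be TDI?*

## 2 Complexity

In this section we derive Theorem 1.4 from Theorems 1.2 and 1.3, and we prove Theorem 1.5. We shall use Richardson's observation [13] that

$$\text{a strongly connected digraph without odd cycles is bipartite.} \tag{2.1}$$

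**Proof of Theorem 1.4.** The core of $G$ can be computed and tested for bipartiteness in $O(n+m)$ time. For each fork $v$ of a bipartite core, $B(v)$ is found by a backward search from $v$ that never enters a fork of the other color. A second search finds the components left after deleting $B(v)$. So statement (i) of Theorem 1.2 can be tested in $O(n(n+m))$ time.

It remains to test (a), (b), and (c). By (2.1), condition (a) holds iff every strongly connected component is bipartite. The trunk of $G\backslash v$ is obtained by repeatedly deleting sinks, so (b) takes $O(n+m)$ time for each $v$.

To compute $R(v)$, search $G\backslash v$ from each out-neighbor of $v$ in turn, never entering a vertex that has been visited by two earlier searches. By induction, after each search the number of visits to a vertex is the smaller of two and the number of processed out-neighbors that reach it. Indeed, this assertion implies that no arc of $G\backslash v$ leaves the set of twice-visited vertices, so the next search loses nothing by avoiding that set. Hence $R(v)$ is found in $O(n+m)$ time.

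If $t\in R(s)$ and $s\in R(t)$, then $s$ and $t$ lie in one strongly connected component. When (a) holds, the 2-coloring of this component gives the parity of all $s$-$t$ paths. So (c) can be checked in $O(n^2)$ further steps. ∎

**Proof of Theorem 1.5.** Let $M$ be a 0-1 matrix with no zero row. We construct a digraph $G$ using a gadget that also occurs in [17, Example 3.3]. For each column $j$, take two vertices $d_j,d_j'$ joined by two opposite arcs. For each row $i$, take a vertex $z_i$. Whenever $M_{ij}=1$, add the arcs $(z_i,d_j)$ and $(d_j',z_i)$.

The cliques of size greater than two are the sets $\{d_j,d_j',z_i\}$ with $M_{ij}=1$. Since $N^+(d_j)=\{d_j'\}$, the system $\sigma(G)$ forces

(1) $x(d_j')=1-x(d_j)$ for all $j$, and $x(z_i)=0$ for all $i$.

Put $\xi_j=x(d_j)$. After the substitution (1), the nonconstant inequalities of $\sigma(G)$ are precisely $M\xi\ge\mathbf 1$ and $\mathbf 0\le\xi\le\mathbf 1$. These define an integral polytope iff $\{\xi\ge\mathbf 0:M\xi\ge\mathbf 1\}$ is integral (see [6]). Ding, Feng and Zang [9] proved that deciding the latter property is coNP-complete. This gives the first assertion.

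Now let $M$ be the triangle-edge incidence matrix of $K_4$. This is the matrix $Q_6$, whose covering polyhedron is integral (see [6]). The minimum of $\sum_j\xi_j$ is $2$, and it is attained when all $\xi_j$ equal $1/3$. Take an optimal dual solution for $\sigma(G)$ with this objective, and substitute (1). By complementary slackness, the only nonconstant inequalities with positive multipliers are rows of $M\xi\ge\mathbf 1$. So the multipliers of the two triangles containing any given edge sum to $1$. Any two triangles of $K_4$ share an edge, so all four multipliers equal $1/2$. Hence $\sigma(G)$ is not TDI. ∎

## 3 Obstructions

In this section we show that a sink-free digraph with $K(G)=FK(G)$ must be separated. We begin with the basic properties of basins.

**Lemma 3.1.** *Let $G$ be a sink-free bipartite digraph with color classes $X$ and $Y$, let $v\in X$ be a fork, and let $B=B(v)$. Then the following statements hold:*

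*(i) every vertex of $B\backslash v$ has an out-neighbor in $B$;*

*(ii) every vertex outside $B$ with an out-neighbor in $B$ is a fork in $Y$;*

*(iii) no vertex of $B\cap Y$ is adjacent to a vertex outside $B$; and*

*(iv) if $x$ satisfies (1.2) and the domination inequalities at all vertices of out-degree one, then $x(u)\le x(v)$ for $u\in B\cap X$, and $x(u)\ge 1-x(v)$ for $u\in B\cap Y$.*

**Proof.** Call a path *admissible* if it ends at $v$ and contains no fork in $Y$. All vertices of an admissible path lie in $B$, which gives (i).

If $u\notin B$ has an out-neighbor $u'\in B$, then adding $u$ in front of an admissible path from $u'$ gives a path that is not admissible. So $u$ is a fork in $Y$, and (ii) holds.

A vertex of $B\cap Y$ is not a fork, so by (i) its only out-neighbor is in $B$. Its in-neighbors lie in $X$, and hence in $B$ by (ii). This proves (iii).

We prove (iv) by induction on the length of an admissible path from $u$. The case $u=v$ is trivial. Otherwise let $u'$ be the second vertex of the path. If $u\in X$, then $x(u)\le1-x(u')\le x(v)$. If $u\in Y$, then $N^+(u)=\{u'\}$, so $x(u)\ge1-x(u')\ge1-x(v)$. ∎

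Fractional points with denominator four were used in [4, Lemma 3.5] to exclude rings. The next theorem provides such a point for every failure of separation.

**Theorem 3.2.** *Let $G$ be a sink-free digraph that is not separated. Then there is a vector $x\in FK(G)\backslash K(G)$ such that $4x$ is integral.*

**Proof.** We distinguish two cases.

**Case 1.** $G$ is not bipartite.

Since $G$ is sink-free, the vector with all coordinates $1/2$ lies in $FK(G)$. The underlying graph contains an odd undirected cycle, and every kernel contains fewer than half of its vertices. So this vector is not in $K(G)$.

**Case 2.** $G$ is bipartite.

Some essential fork $v$ has two out-neighbors $u_1,u_2$ in the same component of $G\backslash B$, where $B=B(v)$. Let $C$ be the vertex set of this component, and let $X\ni v$ and $Y$ be the color classes. Define

$$p(u)=\begin{cases}1/2&\text{if }u\in B,\\ 1/4&\text{if }u\in C,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad x(u)=\begin{cases}1-p(u)&\text{if }u\in X,\\ p(u)&\text{if }u\in Y.\end{cases}$$

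(1) $x\in FK(G)$.

Let $a\in X$ and $b\in Y$ be adjacent. If both or neither of them lie in $B$, then $p(a)=p(b)$, and so $x(a)+x(b)=1$. Otherwise $a\in B$ by Lemma 3.1(iii), and $x(a)+x(b)\le3/4$. Thus (1.2) holds.

The equality just noted gives domination at every vertex of $B\backslash v$, by Lemma 3.1(i). It also gives domination at every vertex outside $B$ that has an out-neighbor outside $B$. If $u\notin B$ and $N^+(u)\subseteq B$, then $u$ is a fork by Lemma 3.1(ii), so $x(N^+(u))\ge 1$. Finally, $x(v)+x(u_1)+x(u_2)=1$. This proves (1).

(2) $x\notin K(G)$.

Suppose $x$ is a convex combination, with positive coefficients, of incidence vectors of kernels, and let $U$ be one of these kernels. The stability inequality of each arc within $C$ is tight at $x$, so $U$ contains exactly one end of each such arc. By connectedness, $U\cap C$ is $C\cap X$ or $C\cap Y$. In particular, $U$ contains all or none of $N^+(v)\cap C$.

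Since $v$ is essential, $x$ vanishes on $N^+(v)\backslash C$, so $U$ avoids this set. It follows that $U$ contains exactly one of $v$ and $u_1$. As this holds for every $U$ in the combination, $x(v)+x(u_1)=1$. But this sum is $3/4$, a contradiction. ∎

## 4 Structures

This section contains two structural results. The first is a product decomposition, on which the proof of Theorem 1.2 rests. The second describes the digraphs all of whose sink-free subgraphs are separated, and is needed only for Theorem 1.3.

For $S\subseteq V$, let $\pi_S$ be the system formed by (1.1), (1.2), and the domination inequalities at the vertices of $S$. Let $P_S$ be its solution set. The integral points of $P_S$ correspond to the family $\mathcal K_S$ of all stable sets $U$ such that each vertex of $S\backslash U$ has an out-neighbor in $U$.

**Lemma 4.1.** *Let $G,X,Y,v,B$ be as in Lemma 3.1, and let $S\subseteq V\backslash v$ contain all vertices of out-degree one. Let $C_1,\dots,C_r$ be the vertex sets of the components of $G\backslash B$. For each $i$, let $\mathcal L_i$ be the family of all stable sets $U_i\subseteq C_i$ such that each vertex of $(S\cap C_i)\backslash U_i$ has an out-neighbor in $U_i$. Then the members of $\mathcal K_S$ that avoid $v$ are precisely the sets*

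$$(B\cap Y)\cup U_1\cup\dots\cup U_r,\qquad U_i\in\mathcal L_i\ \text{ for } 1\le i\le r. \tag{4.1}$$

*Moreover, $Y\cap C_i\in\mathcal L_i$ for each $i$.*

**Proof.** Let $U\in\mathcal K_S$ avoid $v$. Lemma 3.1(iv), applied to $\chi_U$, gives $U\cap B=B\cap Y$. By Lemma 3.1(iii), no vertex of $C_i$ has an out-neighbor in $U\backslash C_i$. So $U\cap C_i\in\mathcal L_i$.

Conversely, a set of the form (4.1) is stable by Lemma 3.1(iii). It dominates $S\backslash B$ by the definition of $\mathcal L_i$, and it dominates $(B\cap X)\backslash v$ by Lemma 3.1(i). Since $v\notin S$, it belongs to $\mathcal K_S$.

The last assertion holds because $Y$ is a kernel of $G$ that avoids $v$. ∎

We now recall the obstructions of [4]. Start with an orientation of an undirected cycle that is not a directed cycle; at this stage two parallel arcs are allowed. Give each sink $t$ its own new even cycle $O_t$, and attach it in one of three ways:

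- make $t$ a vertex of $O_t$;
- join $t$ to $O_t$ by a new path; or
- discard $t$, and redirect its two entering arcs to two distinct vertices of $O_t$.

If the result has no parallel arcs, it is a *gear*.

A *ring* is a digraph without odd cycles formed by a cycle $C$ and two additional paths, which are internally disjoint from $C$ and from each other. The $i$th path runs from $s_i$ to $t_i\ne s_i$. The vertices $s_1,t_1,s_2,t_2$ appear on $C$ in this order, where $t_1=s_2$ and $t_2=s_1$ are allowed, and the segment of $C$ from $s_1$ to $s_2$ has odd length.

**Theorem 4.2.** *For every digraph $G$, the following statements are equivalent:*

*(i) no subgraph of $G$ is an odd cycle, a gear, or a ring;*

*(ii) $G$ satisfies (a), (b), and (c);*

*(iii) every sink-free subgraph of $G$ is separated; and*

*(iv) every sink-free induced subgraph of $G$ is separated.*

We first deal with gears.

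**Lemma 4.3.** *A digraph $G$ without odd cycles contains a gear iff it violates (b).*

**Proof.** Deleting a source $v$ from a gear leaves a connected sink-free digraph that contains two out-neighbors of $v$. So a digraph containing a gear violates (b).

Conversely, let $u,u'$ be two out-neighbors of $v$ in a component $W$ of the trunk of $G\backslash v$. Let $F$ be a spanning subgraph of $W$ with all out-degrees equal to one. Each component of $F$ contains exactly one cycle. The *orbit* of a vertex is the subgraph traced by following $F$ from it; this orbit contains the cycle of its component.

Since $W$ is connected, there are components $F_1,\dots,F_k$ of $F$ with $u\in F_1$ and $u'\in F_k$, and arcs $e_1,\dots,e_{k-1}$ of $W$ such that $e_i$ joins $F_i$ and $F_{i+1}$, in either direction. Choose $F$ and this sequence so that $k$ is minimum. Then the $F_i$ are distinct. Put $e_0=(v,u)$ and $e_k=(v,u')$. Let $s_i$ be the tail of $e_i$, so that $s_0=s_k=v$. For $1\le i\le k$, let $a_i$ and $b_i$ be the ends in $F_i$ of $e_{i-1}$ and $e_i$, respectively.

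(1) If $b_i=s_i$, then $b_i$ is not on the orbit of $a_i$. If $a_i=s_{i-1}$, then $a_i$ is not on the orbit of $b_i$.

Suppose $b_i=s_i$ lies on the orbit of $a_i$. Then $i<k$. Replace the arc of $F$ leaving $b_i$ by $e_i$. Each $F_j$ with $j\ne i$ stays connected, and $a_i$ now lies in the same component as $F_{i+1}$. This gives a shorter sequence, a contradiction. The second assertion is symmetric, so (1) holds.

Let $H$ be the union of $e_0,\dots,e_k$ and the orbits of all $a_i$ and $b_i$. Both orbits in $F_i$ contain the cycle $O_i$ of $F_i$. So by (1), the vertices $s_0,\dots,s_{k-1}$ are distinct sources of $H$, each of out-degree two.

For $1\le i\le k$, there is a path in $H$ from $s_{i-1}$ through $a_i$ to $O_i$, and a path from $s_i$ through $b_i$ to $O_i$. Stop each at its first vertex on $O_i$. Apart from their origins, both paths lie in $F_i$ and follow $F$. So they merge on $O_i$, merge before reaching $O_i$, or arrive at distinct vertices of $O_i$. These are the three attachments in the definition of a gear. Since $H$ is the union of these paths and the even cycles $O_i$, it is a gear. ∎

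**Proof of Theorem 4.2.** We start with two observations.

(1) If (b) holds and $t\in R(s)$, then no cycle of $G\backslash s$ can be reached from $t$ in $G\backslash s$.

Otherwise two out-neighbors of $s$ would lie in the component of the trunk of $G\backslash s$ that contains $t$.

(2) If $t\in R(s)$, then $G$ has a subgraph $D_{s,t}$ consisting of an $s$-$t$ path $Q$ and a second path from $s$ to a vertex of $Q\backslash s$. The second path starts with a different arc and is internally disjoint from $Q$.

To see this, take paths in $G\backslash s$ from two out-neighbors of $s$ to $t$, stop the second when it first meets the first, and add the two arcs from $s$. Note that $s$ is the only source and $t$ is the only sink of the acyclic digraph $D_{s,t}$.

*(ii) ⇒ (i).* Condition (a) excludes odd cycles, and (b) excludes gears by Lemma 4.3. A ring gives $s_2\in R(s_1)$ and $s_1\in R(s_2)$, together with an odd $s_1$-$s_2$ path. So (c) excludes rings.

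*(i) ⇒ (ii).* Condition (a) holds, and so does (b) by Lemma 4.3. Suppose $s$ and $t$ violate (c). If $D_{s,t}$ and $D_{t,s}$ had a common vertex $y\notin\{s,t\}$, then $t$ and $y$ could reach each other in $G\backslash s$, contrary to (1). So these two subgraphs meet only in $s$ and $t$. By (2.1), all $s$-$t$ paths have the same parity, which is odd. Hence $D_{s,t}\cup D_{t,s}$ is a ring, a contradiction.

*(ii) ⇒ (iii).* Conditions (a)–(c) pass to subgraphs, so it suffices to show that $G$ is separated when it is sink-free.

(3) $G$ is bipartite.

We use induction on the number of strongly connected components. Let $D$ be such a component with no entering arc. Then $D$ is bipartite by (2.1). The digraph $G\backslash V(D)$ is sink-free, and hence bipartite by induction. So it is enough to show that at most one arc goes from $D$ to any given component $W$ of $G\backslash V(D)$.

Suppose $(v,u)$ and $(v',u')$ are two such arcs. If $v=v'$, then (b) fails at $v$. Otherwise let $v''$ be the second vertex of a $v$-$v'$ path in $D$. Then $v''$ reaches $W$ in $G\backslash v$. So $u$ and $v''$ lie in the same component of the trunk of $G\backslash v$, again contradicting (b). This proves (3).

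Suppose now that an essential fork $v$ has two out-neighbors in one component of $G\backslash B$, where $B=B(v)$. By (b), this component contains a vertex $y$ outside the trunk of $G\backslash v$. Let $Z$ be the set of vertices reachable from $y$ in $G\backslash v$. Then $Z$ induces an acyclic subgraph, and every arc with tail in $Z$ has its head in $Z\cup\{v\}$.

Choose $z\in Z\backslash B$ with no out-neighbor in $Z\backslash B$. Then $\emptyset\ne N^+(z)\subseteq B$. By Lemma 3.1(ii), $z$ is a fork whose color differs from that of $v$.

A walk that leaves $z$ through any out-neighbor cannot repeat a vertex before it reaches $v$. Since $G$ is sink-free, this shows that $v\in R(z)$. By (1), a walk that leaves $v$ through any out-neighbor cannot repeat a vertex before it reaches $z$. Hence $z\in R(v)$. All $v$-$z$ paths are odd, which contradicts (c).

*(iii) ⇒ (iv)* is trivial.

*(iv) ⇒ (ii).* The trunk $T$ of $G$ is separated, and hence bipartite. So (a) holds.

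Suppose $v$ has two out-neighbors in a component $W$ of the trunk of $G\backslash v$. The subgraph $H$ induced by $V(W)\cup\{v\}$ is sink-free, and so it is separated. Each in-neighbor of $v$ in $H$ also has an out-neighbor in $W$, and is therefore a fork of the other color. So the basin of $v$ in $H$ is $\{v\}$. Thus $v$ is essential in $H$, although $H\backslash v=W$ is connected. This contradiction proves (b).

Finally, suppose $s$ and $t$ violate (c). Then $D_{s,t}\cup D_{t,s}\subseteq T$, and $s,t$ are forks of $T$ with different colors. By (1), every cycle through $s$ contains $t$, so $s$ is essential in $T$.

Each vertex $y\notin\{s,t\}$ of $D_{s,t}$ can be reached from $s$ without passing through $t$. Hence every $y$-$s$ path contains $t$. It follows that the connected subgraph $D_{s,t}\backslash s$ avoids the basin of $s$ in $T$. This subgraph contains two out-neighbors of $s$, so $T$ is not separated, a contradiction. ∎

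## 5 Reductions

We use two reductions. The first removes a sink, and is Reduction 1 of [4]. The second leaves the digraph unchanged and removes one domination inequality.

### Reduction 1

**Instance:** A digraph $G$ with a sink $a$.

**Description:** Let $G'=G\backslash(\{a\}\cup N^-(a))$.

**Lemma 5.1.** *For Reduction 1, the following statements hold:*

*(i) $FK(G)$ consists of the vectors obtained from those of $FK(G')$ by setting $x(a)=1$ and $x(b)=0$ for all $b\in N^-(a)$; and*

*(ii) if $\pi(G')$ is TDI, then so is $\pi(G)$.*

**Proof.** Let $\tau$ be the system formed by $\pi(G')$ and the equations in (i), each written as two inequalities. Every solution of $\tau$ satisfies $\pi(G)$.

Conversely, every inequality of $\tau$ is a sum of inequalities of $\pi(G)$. Indeed, $x(a)\ge1$ is the domination inequality at $a$. Adding $-x(a)-x(b)\ge-1$ to it gives $-x(b)\ge0$. The domination inequality of $G'$ at $u$ is the sum of that of $G$ and the inequalities $-x(b)\ge0$ for $b\in N^+(u)\cap N^-(a)$. All other inequalities of $\tau$ occur in $\pi(G)$. This proves (i).

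If $\pi(G')$ is TDI, then so is $\tau$. The sums above turn an integral dual solution for $\tau$ into one for $\pi(G)$ with the same value. So (ii) holds. ∎

By Lemma 5.1(i), each vertex deleted in forming the core has a constant value, $0$ or $1$, on $FK(G)$. On the other hand, some vector of $FK(G)$ equals $1/2$ at all remaining vertices. So the core does not depend on the order of the deletions.

### Reduction 2

**Instance:** A separated digraph $G=(V,A)$, an essential fork $v$, and a set $S\subseteq V\backslash v$ that contains all vertices of out-degree one.

**Description:** Put $S'=S\cup\{v\}$. We reduce $\pi_{S'}$ to $\pi_S$, using the notation of Lemma 4.1. Since $G$ is separated, we may assume that $N^+(v)=\{u_1,\dots,u_d\}$, with $u_i\in C_i$ for $1\le i\le d$. Given $w\in\mathbb Z^V$, define

- $\alpha_i=\min\{w(U):U\in\mathcal L_i\}$ for $1\le i\le r$;
- $\beta_i=\min\{w(U):u_i\in U\in\mathcal L_i\}$ for $1\le i\le d$; and
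- $\delta=\min_{1\le i\le d}(\beta_i-\alpha_i)$ and $w'=w-\delta\chi_{N^+[v]}$.

These minima exist because $Y\cap C_i\in\mathcal L_i$ and $u_i\in Y$. Clearly $\delta$ is a nonnegative integer; it will be the dual multiplier of the domination inequality at $v$. Shifts of weight by conditional optima are also used in Reduction 5 of [4] and in [11, Proposition 12], where two systems are glued together. Here $v$ need not be a cut vertex, and Lemma 4.1 takes the place of the gluing.

**Lemma 5.2.** *In Reduction 2, if $\pi_S$ is TDI, then so is $\pi_{S'}$.*

**Proof.** Let $w\in\mathbb Z^V$, and let $\delta$ and $w'$ be as above.

(1) $w'(U)\ge\alpha_i$ for every $U\in\mathcal L_i$ and $1\le i\le r$.

If $i\le d$ and $u_i\in U$, then $w'(U)=w(U)-\delta\ge\beta_i-\delta\ge\alpha_i$. Otherwise $w'(U)=w(U)\ge\alpha_i$. So (1) holds.

(2) Some member $U^*$ of $\mathcal K_S$ with minimum $w'$-weight meets $N^+[v]$ and satisfies $w(U^*)=w'(U^*)+\delta$.

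Choose $j$ with $\delta=\beta_j-\alpha_j$. Take $U_j\in\mathcal L_j$ with $u_j\in U_j$ and $w(U_j)=\beta_j$. For $i\ne j$, take $U_i\in\mathcal L_i$ with $w(U_i)=\alpha_i$. Then $w'(U_i)\le\alpha_i$ for all $i$. By (1) and Lemma 4.1, the set

$$U^0=(B\cap Y)\cup U_1\cup\dots\cup U_r$$

has minimum $w'$-weight among the members of $\mathcal K_S$ that avoid $v$. It contains $u_j$. If $\delta>0$, then $\beta_i>\alpha_i$ for all $i\le d$, so $U^0$ contains no other out-neighbor of $v$. Hence $w(U^0)=w'(U^0)+\delta$, and this also holds when $\delta=0$.

If $U^0$ has minimum $w'$-weight in all of $\mathcal K_S$, take $U^*=U^0$. Otherwise let $U^*$ be any member of minimum $w'$-weight. Then $v\in U^*$, and stability gives $U^*\cap N^+[v]=\{v\}$. This proves (2).

Since $\pi_S$ is TDI, $P_S$ is integral, and the minimum of $(w')^Tx$ over $P_S$ is $w'(U^*)$. Take an integral optimal dual solution of this program, and extend it by giving the domination inequality at $v$ the multiplier $\delta$. The result is an integral feasible solution to the dual of $\min\{w^Tx:x\in P_{S'}\}$, with value $w'(U^*)+\delta=w(U^*)$. By (2), $\chi_{U^*}\in P_{S'}$. So this dual solution is optimal. ∎

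**Lemma 5.3.** *In Reduction 2, if $P_S$ has the integer decomposition property, then so does $P_{S'}$.*

**Proof.** Let $q$ be an integral vector in $kP_{S'}$. Since $P_{S'}\subseteq P_S$, we can write $q=\chi_{U^1}+\dots+\chi_{U^k}$ with all $U^h\in\mathcal K_S$. Choose this decomposition so that as few sets as possible are disjoint from $N^+[v]$.

Suppose $U^1$ is disjoint from $N^+[v]$. Since $q(N^+[v])\ge k$, another set, say $U^2$, contains two vertices of $N^+[v]$. By stability, $v\notin U^2$, so $U^2$ contains $u_i$ and $u_j$ for some $i\ne j$. Replace $U^1$ and $U^2$ by

$$(U^1\backslash C_i)\cup(U^2\cap C_i)\qquad\text{and}\qquad(U^2\backslash C_i)\cup(U^1\cap C_i).$$

Both sets belong to $\mathcal K_S$ by Lemma 4.1, and the sum of the incidence vectors is unchanged. The first set contains $u_i$ and the second contains $u_j$, contrary to the choice of the decomposition. Hence every $U^h$ belongs to $\mathcal K_{S'}$. ∎

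## 6 Integralities

We now combine the preceding results.

**Proof of Theorem 1.2.** Statement (iii) implies (ii) by the Edmonds–Giles theorem. Statement (iv) also implies (ii), since every vertex of $FK(G)$ is rational and so, by (iv), is an average of incidence vectors of kernels.

If (i) fails, apply Theorem 3.2 to the core and extend the resulting vector as in Lemma 5.1(i). This gives $x\in FK(G)\backslash K(G)$ with $4x$ integral. So (ii) implies (i), and the last assertion of the theorem holds.

It remains to derive (iii) and (iv) from (i). By Lemma 5.1, we may assume that $G$ itself is separated. Let $S_0$ be the set of vertices of out-degree one, and let $S_1$ consist of $S_0$ and all essential forks.

**Claim 6.1.** *The system $\pi_{S_1}$ is TDI, and $P_{S_1}$ has the integer decomposition property.*

Up to sign, each row of $\pi_{S_0}$ is a unit vector or the incidence vector of an edge of the underlying bipartite graph. So its matrix is totally unimodular. It follows that $\pi_{S_0}$ is TDI and, by the theorem of Baum and Trotter [2], that $P_{S_0}$ has the integer decomposition property (see [15, Chapter 19]). Now add the essential forks to $S_0$ one at a time, in any order. By Lemmas 5.2 and 5.3, each step preserves both properties. This proves the claim.

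**Claim 6.2.** $P_{S_1}=FK(G)$.

A vertex $v\notin S_1$ is a fork with an out-neighbor $u\in B(v)$. The colors of $u$ and $v$ differ. So Lemma 3.1(iv) gives $x(N^+[v])\ge x(v)+x(u)\ge1$ for every $x\in P_{S_1}$, as required.

Statement (iv) follows at once from the two claims. They also show that $\pi(G)$ arises from a TDI system by adding redundant inequalities, which proves (iii). ∎

**Proof of Theorem 1.3.** By Theorem 4.2, statements (i) and (ii) are equivalent, and they imply that every sink-free subgraph of $G$ is separated. In particular, the core of every subgraph is then separated, so (iv) follows from Theorem 1.2. Statement (iv) implies (iii) by the Edmonds–Giles theorem. Finally, if (iii) holds, then every sink-free induced subgraph of $G$ is separated by Theorem 3.2, and Theorem 4.2 gives (ii). ∎

We conclude with the example announced in Section 1. A system is *box-TDI* if it remains TDI after arbitrary rational bounds are imposed on its variables. Let $G$ have vertices $v$ and $a_i,c_i,d_i$ for $i=1,2,3$, and arcs

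$$(v,a_i),\ (a_i,v),\ (a_i,c_i),\ (c_i,d_i),\ (d_i,c_i)\qquad\text{for } i=1,2,3.$$

Its underlying simple graph is a tree, so (a)–(c) hold and $G$ is kernel ideal. Fix $x(c_i)=1/2$ for all $i$. The vector with $x(v)=x(a_i)=1/4$ and $x(c_i)=x(d_i)=1/2$ is feasible. It is a vertex of the resulting polytope, because it is determined by the tight domination inequalities at $v$, $a_i$, and $d_i$. By the Edmonds–Giles theorem, applied after scaling by two, a TDI system with half-integral right-hand side has only half-integral vertices. Hence $\pi(G)$ is not box-TDI.
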